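# Sharp Limits on Predicting Makespan from the Distance Distribution of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the expected makespan of a workflow can be computed from the distance distribution of the communication network. Delays are proportional to hop distances, there is no queueing, and computing services are placed independently and uniformly at random. The supremum of the ratio between the expected makespans on two networks with the same distance distribution is found to be $4/3$ for parallel job chains, $2$ for job pairs sharing one broker, $3$ for two-stage workflows, and $4$ for arbitrary workflows whose jobs may be grouped on common computing elements. For chains we obtain the exact constant for every length and an explicit formula with optimal worst-case relative error, which is at most $1/7$. Knowing the joint law of all distances among $k$ random routers leaves the single-broker constant at $2$. For even $k$, in the limit of long chains on fixed networks, it lowers the chain constant to exactly $2k/(2k-1)$.

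**Keywords:** complex networks, distributed computing, makespan, distance distribution

## I. Introduction

A recurring aim in the study of complex networks is to predict a process from a few statistics of the graph on which it runs. In distributed computing the process is a workflow of dependent jobs, and the quantity of interest is its completion time, or *makespan*. When latency dominates communication costs, the natural statistic is the distribution of the distance between two random routers.

Costa *et al.* [1] studied the effect of topology on Grids running independent tasks. Travieso *et al.* [2] compared topological predictors in master–slave systems and found the closeness centrality of the master to be the best of those tested. Neither work treats dependencies between jobs.

Prieto-Castrillo, Astillero and Botón-Fernández [3] included dependencies by considering parallel chains of jobs. For chains of two jobs they obtained closed forms in which the topology enters only through the distance distribution. When transfers pass through brokers, these forms approximate all legs of a transfer as equal. For longer chains their expression requires the law of the total chain length. This raises the question of how far such closed forms can be corrected or extended.

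The literature on project networks bounds critical paths from the laws of individual durations. Fulkerson [4] gave lower bounds under independence assumptions, and Meilijson and Nádas [5] gave convex upper bounds under arbitrary dependence. Marginal laws alone do not fix the answer within any constant factor. For example, $N$ parallel Bernoulli$(1/N)$ durations have expected maximum $1/N$ if they coincide, and at least $1-1/e$ if they are independent.

In metric geometry, the laws of all sampled distance matrices determine a metric measure space, by the theorem of Gromov and Vershik [6]. Mémoli and Needham [7] studied when distance distributions suffice for this. Aldous, Blanc and Curien [8], and more recently Thäle and Tuchel [9], studied which distance distributions occur. These works concern uniqueness and existence. We know of no earlier determination of how much a critical path can vary among spaces that share a distance distribution.

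Here we determine this variation for several classes of workflows. Section II constructs networks that small probes cannot distinguish. Section III sets out the model and proves the upper bounds. Section IV gives the extremal examples and the main theorems, and Sec. V discusses their scope and the cases left open.

## II. Tomography of indistinguishable networks

A *network* is a finite connected graph with $n\ge2$ routers and hop distance $d$. Let $X_1,X_2,\dots$ be independent uniform routers. We write $D=d(X_1,X_2)$ and $f_d(x)=P[D\le x]$.

For $k\ge2$, two networks are *$k$-equivalent* if the matrix $(d(X_i,X_j))_{i,j\le k}$ has the same law in both. Thus 2-equivalence means equality of $f_d$. Networks that are $k$-equivalent have the same size and the same number of induced copies of each graph on at most $k$ vertices.

In a complete multipartite graph, distinct routers are at distance 2 within a part and at distance 1 otherwise. Such graphs and their complements are familiar examples in reconstruction from small subgraphs [10]. The condition below is the classical Prouhet–Tarry–Escott condition.

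**Lemma 1.** *Two complete multipartite networks with part sizes $(n_i)$ and $(n'_i)$ are $k$-equivalent if $\sum_iP(n_i)=\sum_iP(n'_i)$ for every polynomial $P$ of degree at most $k$ with $P(0)=0$.*

*Proof.* The distance matrix of a $k$-tuple records which entries coincide and which share a part. Suppose a pattern uses $q$ parts, containing $b_1,\dots,b_q\ge1$ distinct routers. The number of tuples with this pattern is
$$\sum_{i_1,\dots,i_q\text{ distinct}}\ \prod_{j=1}^q n_{i_j}(n_{i_j}-1)\cdots(n_{i_j}-b_j+1).$$
Inclusion–exclusion over coincidences of the indices turns this into a polynomial in sums $\sum_iP(n_i)$, where $P(0)=0$ and $\deg P\le\sum_j b_j\le k$. ∎

Every such $P$ satisfies the interpolation identity
$$P(y)=\sum_{i=1}^k\ell_i(y)P(i),\qquad \ell_i(y)=\prod_{0\le j\le k,\ j\ne i}\frac{y-j}{i-j}.\tag{2.1}$$
For fixed $k$ this yields two families of $k$-equivalent pairs.

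*First pair.* For an integer $t>k$, the number $\ell_i(t)=(-1)^{k-i}\binom ti\binom{t-i-1}{k-i}$ is an integer of size $\Theta(t^k)$.

- $G_t$ has $\ell_i(t)$ parts of size $i$ whenever $\ell_i(t)>0$.
- $G'_t$ has one part of size $t$, and $|\ell_i(t)|$ parts of size $i$ whenever $\ell_i(t)<0$.

Both have $n=\Theta(t^k)$ routers. For $k=2$, the graph $G_t$ has $\binom t2$ parts of size 2, while $G'_t$ has one part of size $t$ and $t(t-2)$ singletons.

*Second pair.* For an integer $L\ge2$, applying (2.1) to $y\mapsto P(Ly)$ gives
$$P(2)-2P(1)=\sum_{i=1}^kw_iP(iL),\qquad w_i=\ell_i(2/L)-2\ell_i(1/L).$$
Since $\ell_i(0)=0$ and the linear terms cancel, $w_i=O(L^{-2})$. Let $Q\ge2$ be a common denominator of the $w_i$.

- $H_L$ has $2Q$ singletons, and $Qw_i$ parts of size $iL$ whenever $w_i>0$.
- $H'_L$ has $Q$ parts of size 2, and $Q|w_i|$ parts of size $iL$ whenever $w_i<0$.

Every router of $H'_L$ has eccentricity 2. All but a fraction $O(1/L)$ of the routers of $H_L$ have eccentricity 1.

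## III. A probabilistic model for makespan prediction

### A. Workflow and infrastructure model

A *workflow* is a finite directed acyclic graph of jobs with a prescribed assignment of jobs to computing elements (CEs). We assume that some arc joins different CEs. The workflow is *ungrouped* if every job has its own CE.

Each CE $u$ is placed on an independent uniform router $X_u$. For ungrouped chains, this is the random mapping of [3] without job clustering, in the limit of many computing modes.

Every job takes time $PT\ge0$, and the link latency is the unit of time. An arc from CE $u$ to CE $v$ takes time $d(X_u,X_v)$. The makespan $MK$ is the largest total time of a directed path, and $Y$ denotes its value at $PT=0$. We consider five classes.

1. **Chains, $\mathcal C_m$.** There are $N$ disjoint ungrouped chains of $m$ arcs, with $N$ arbitrary. In the notation of [3], $N=c_J$ and $m=\omega-1$. Here $MK=(m+1)PT+Y$, and $Y$ is the maximum of $N$ independent copies of
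$$U_m=\sum_{i=1}^md(X_{i-1},X_i).$$
2. **Single broker, $\mathcal B$.** There are $N$ job pairs communicating through one broker at an independent uniform router $X_0$. Here $MK=2PT+Y$, with $Y=\max_{i\le N}[d(X_{2i-1},X_0)+d(X_0,X_{2i})]$.
3. **Two stages, $\mathcal T$.** These are the ungrouped workflows with no directed path of two arcs.
4. **All ungrouped workflows, $\mathcal U$.**
5. **All workflows, $\mathcal W$.**

For job pairs, the peer-to-peer solution $\Phi=1$ of [3] is $\mathcal C_1$, and the centralised solution $\Phi=2$ is $\mathcal B$. The solution $\Phi=3$ follows the route CE–broker–broker–CE, so it is $\mathcal C_3$ after rescaling $PT$.

### B. Prediction metrics

For a class $\mathcal F$ define
$$\kappa_k(\mathcal F)=\sup\frac{E[MK']}{E[MK]}.\tag{3.1}$$
The supremum runs over members of $\mathcal F$, values of $PT$, and $k$-equivalent pairs of networks. A prime always refers to the second network.

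A *$k$-point predictor* is any function of the workflow, $PT$ and the law of the $k$-point distance matrix. The smallest worst-case relative error with which it can predict $E[MK]$ is exactly
$$\frac{\kappa_k(\mathcal F)-1}{\kappa_k(\mathcal F)+1}.\tag{3.2}$$
Indeed, let $a$ and $b$ be the infimum and supremum of $E[MK]$ compatible with the data. A prediction with relative error $\eta$ lies between $(1-\eta)b$ and $(1+\eta)a$. Hence $\eta\ge(b-a)/(b+a)$, and the prediction $2ab/(a+b)$ attains equality.

### C. Convex ordering and order statistics

Write $A\preceq B$ if $E[\varphi(A)]\le E[\varphi(B)]$ for every increasing convex $\varphi$. We use three standard facts [11].

- **(O1)** If $A\le E[B\mid S]$, then $A\preceq B$. This is Jensen's inequality.
- **(O2)** If $A_i\preceq a_iB$ with $a_i>0$ and $a=\sum a_i$, then $\sum A_i\preceq aB$ under any dependence. This follows from $\varphi(\sum A_i)\le\sum(a_i/a)\varphi(aA_i/a_i)$.
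- **(O3)** If $A_i\preceq B_i$ and each family is independent, then $E[\max A_i]\le E[\max B_i]$. To see this, replace one variable at a time.

The triangle inequality enters through a symmetry argument.

**Lemma 2.** *Let $S$ be a function, possibly vector-valued, of finitely many independent uniform routers. Suppose $S$ is invariant under a permutation of the indices that sends $u$ to $u^*$ and fixes $v$. Then*
$$E[d(X_u,X_v)\mid S]\ge\tfrac12E[d(X_u,X_{u^*})\mid S].$$

*Proof.* By symmetry, $d(X_u,X_v)$ and $d(X_{u^*},X_v)$ have the same conditional mean. Their sum is at least $d(X_u,X_{u^*})$. ∎

Let $S_h$ be a sum of $h$ independent copies of $D$. The expected maximum of $N$ independent copies of $S_h$ is
$$F(h,N)=\sum_{x\ge0}\left(1-P[S_h\le x]^N\right),$$
which depends on the network only through $f_d$. We abbreviate $M_N=F(1,N)$. Set $h_1=\lceil m/2\rceil$, $h_2=\lfloor m/2\rfloor$ and
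$$K_m=\frac{2h_1}{m+h_1}+\frac{2h_2}{m+h_2}.\tag{3.3}$$
Then $K_1=1$, $K_3=13/10$, and $K_m=4/3$ for even $m$. Concavity of $h\mapsto2h/(m+h)$ gives $K_m\le4/3$ for all $m$.

The next proof splits a dependent sum into sums of independent terms, a device of Hoeffding [12].

**Proposition 1.** *For 2-equivalent networks, $U'_m\preceq K_mU_m$. For $k$-equivalent networks, $U'_m\preceq\frac k{k-1}U_m$.*

*Proof.* The case $m=1$ is trivial. Otherwise select either all odd-numbered arcs or all even-numbered arcs. Let $h$ be their number and $S$ their total length. They are vertex-disjoint, so $S$ has the law of $S_h$.

Given $S$, each selected arc has conditional mean $S/h$ by symmetry. Every other arc shares an endpoint with a selected arc. Exchanging the two ends of that selected arc preserves $S$, so Lemma 2 gives the unselected arc conditional mean at least $S/(2h)$. Thus $E[U_m\mid S]\ge S+(m-h)S/(2h)$, and (O1) yields
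$$\frac{m+h}{2h}\,S_h\preceq U_m\qquad(h=h_1,h_2).\tag{3.4}$$
In the second network, $U'_m$ is a sum of two variables with the laws of $S_{h_1}$ and $S_{h_2}$. The first claim follows from (O2).

For the second claim, let $V_j$ be the length that remains after deleting the arcs whose index is $j$ modulo $k$. The remaining segments are independent and have at most $k$ jobs each. Therefore $V'_j$ has the law of $V_j\le U_m$. Apply (O2) to $(k-1)U'_m=\sum_{j=0}^{k-1}V'_j$. ∎

The proof also gives an explicit estimate. Put
$$Y_*=\max_{h\in\{h_1,h_2\},\ h>0}\frac{m+h}{2h}\,F(h,N).$$
By (3.4), (O3) and the split into odd and even arcs,
$$Y_*\le E[Y]\le F(h_1,N)+F(h_2,N)\le K_mY_*.\tag{3.5}$$

For general workflows we bound each transfer by a detour through a random router, as in the classical analysis of routing through a median [13].

**Proposition 2.** *We have $\kappa_2(\mathcal B)\le2$, $\kappa_2(\mathcal T)\le3$ and $\kappa_2(\mathcal W)\le4$.*

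*Proof.* For a single broker, conditioning on $X_0$ and applying Jensen's inequality gives $P[\max_{i\le N}d(X_0,X_i)\le x]\ge f_d(x)^N$. Each of the two legs therefore has expected maximum at most $M_N$. The triangle inequality gives $Y\ge\max_id(X_{2i-1},X_{2i})$. Hence
$$M_N\le E[Y]\le2M_N.\tag{3.6}$$

For a general workflow, let $\Psi(w_{uv})$ be the makespan as a function of the delays between distinct CEs. This function is increasing and convex, and $\Psi(\lambda w)\le\lambda\Psi(w)$ for $\lambda\ge1$. Give each CE $u$ an auxiliary independent router $X_{u^*}$, and put $D_u=d(X_u,X_{u^*})$. The $D_u$ are independent copies of $D$. We claim that
$$E\left[\Psi\!\left(\tfrac12\max(D_u,D_v)\right)\right]\le E[MK]\le E[\Psi(D_u+D_v)].\tag{3.7}$$

For the left inequality, take $S=(D_u)_u$. Lemma 2, applied at each end of an arc, gives $E[d(X_u,X_v)\mid S]\ge\frac12\max(D_u,D_v)$. Now apply Jensen's inequality.

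For the right inequality, put $\rho(x)=E[d(x,X_1)]$. Then $d(X_u,X_v)\le\rho(X_u)+\rho(X_v)$. The last sum is the conditional mean of $D_u+D_v$ given the positions of all CEs, so Jensen's inequality applies again.

Both outer terms of (3.7) depend on the network only through $f_d$. They differ by a factor of at most 4, since $D_u+D_v\le2\max(D_u,D_v)$.

Finally, a two-stage workflow is a bipartite graph. Suppose it has $J$ non-isolated jobs and a largest matching of size $\nu$. The matching gives $E[Y]\ge M_\nu$, and the left side of (3.7) gives $E[Y]\ge M_J/2$. By König's theorem, some $\nu$ jobs meet every arc, so the right side of (3.7) is at most $M_\nu+M_J$ when $PT=0$. Therefore
$$\max(M_\nu,M_J/2)\le E[Y]\le3\max(M_\nu,M_J/2).\tag{3.8}$$
Adding the common term $2PT$ preserves the ratio bounds given by (3.6) and (3.8). ∎

### D. The limit of long chains

For two fixed networks define
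$$R(G,G')=\limsup_{m\to\infty}\ \sup_{N,\,PT}\frac{E[MK']}{E[MK]},$$
where the workflow consists of $N$ ungrouped chains of $m$ arcs. The following bound is proved in Appendix A.

**Proposition 3.** *If $k$ is even and $G,G'$ are $k$-equivalent, then $R(G,G')\le2k/(2k-1)$.*

Table I collects the constants that the next section shows to be optimal.

| Workload | Probe size | Exact constant | Optimal relative error |
|---|---|---|---|
| Chains, over all lengths | 2 | $4/3$ | $1/7$ |
| Job pairs through two brokers | 2 | $13/10$ | $3/23$ |
| Job pairs through a single broker | any $k\ge2$ | $2$ | $1/3$ |
| Two stages | 2 | $3$ | $1/2$ |
| All workflows, grouping allowed | 2 | $4$ | $3/5$ |
| Long-chain limit on fixed networks | even $k$ | $2k/(2k-1)$ | — |

*Table I. Worst-case makespan ratios, and the corresponding errors from (3.2).*

## IV. Extremal networks and main results

All examples use $PT=0$. "With high probability" means with probability tending to 1. In each limit $Y$, or $Y/m$, stays bounded, so such statements pass to expectations.

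### A. Effect of the probe size

**Theorem 1.** *For every $k\ge2$ and every positive multiple $m$ of $k$,*
$$\frac{2k}{2k-1}\le\kappa_k(\mathcal C_m)\le\frac k{k-1}.$$
*For even $k$, the supremum of $R(G,G')$ over $k$-equivalent pairs is exactly $2k/(2k-1)$. Both lower bounds hold among networks of diameter 2.*

*Proof.* The upper bounds follow from Proposition 1 with (O3), and from Proposition 3.

For the lower bounds take $G_t$ and $G'_t$. Put $p=(k-1)/n=\Theta(t^{-k})$ and $p'=(t-1)/n=\Theta(t^{1-k})$. In $G_t$, each step has length 2 with conditional probability at most $p$. In $G'_t$, a chain may stay inside the large part and change router at every step. Thus, for $x>0$,
$$P[U_m\ge m+x]\le2^mp^x,\qquad P[U'_m=2m]\ge(p')^{m+1}.\tag{4.1}$$

First fix $m=rk$ and $x=r(k-1)+1$. Then $p^x/(p')^{m+1}=\Theta(1/t)$. Take $N=\lceil\sqrt t\,(p')^{-m-1}\rceil$ and let $t\to\infty$. By (4.1), with high probability $Y'=2rk$ and $Y\le r(2k-1)$.

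Next fix $\gamma$ with $(k-1)/k<\gamma<1$, and fix $t$ so large that $2p^\gamma<p'$. Take $N=\lceil m(p')^{-m-1}\rceil$ and let $m\to\infty$. By (4.1), with high probability $Y'=2m$ and $Y\le(1+\gamma)m$. Hence $R(G_t,G'_t)\ge2/(1+\gamma)$. Let $\gamma$ decrease to $(k-1)/k$. ∎

### B. Effect of the chain length

The remaining examples, apart from the single-broker one, are described by *weighted spaces*. A weighted space is a finite metric space with rational distances and positive rational masses summing to 1. CEs are placed independently according to the masses. The next lemma, proved in Appendix B, converts a one-sided comparison of distance laws into exact equality for ordinary graphs.

**Lemma 3.** *Let weighted spaces $\mathsf A$ and $\mathsf A'$, each with at least two points, satisfy*
$$P[D'=0]\ge\tfrac12,\qquad P[D=s]\ge2P[D'=s]\quad\text{for all }s>0.$$
*For every workflow and every $\zeta>0$, some pair of 2-equivalent networks has ratio $E[Y']/E[Y]$ at least that of the two spaces minus $\zeta$.*

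We let $\varepsilon\to0$ through values for which all the positive powers used are reciprocals of integers. A point has *order* $a$ if its mass is $\varepsilon^a$. Unless stated otherwise, a point $o$ carries the remaining mass. A distance has order $a$ if its probability is $\Theta(\varepsilon^a)$.

Among $\varepsilon^{-w}$ samples, a point of order $a$ is with high probability present if $a<w$ and absent if $a>w$. Lemma 3 applies for small $\varepsilon$ whenever the mass of $o$ in $\mathsf A'$ tends to 1 and each positive distance of $\mathsf A'$ occurs in $\mathsf A$ with strictly smaller order.

**Theorem 2.** *For every $m\ge1$, $\kappa_2(\mathcal C_m)=K_m$. The predictor*
$$\widehat{MK}=(m+1)PT+\frac{2K_m}{1+K_m}\,Y_*\tag{4.2}$$
*has the optimal worst-case relative error $(K_m-1)/(K_m+1)\le1/7$ among 2-point predictors.*

For even $m$, formula (4.2) is simply $(m+1)PT+\frac{12}7F(m/2,N)$.

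*Proof.* The upper bound and the error of (4.2) follow from (3.5). Sharpness is trivial for $m=1$, and for even $m$ it is Theorem 1 with $k=2$. So let $m=2h-1$ with $h\ge2$, and put
$$\alpha=\frac2{3h-1},\qquad\beta=\frac2{3h-2},\qquad\sigma=\frac1{2h(h-1)},\qquad\delta=\frac\sigma{h+2}.$$
Then $\beta/2<\alpha<\beta$ and $h\alpha+(h-1)\beta=K_m$. We use $N=\varepsilon^{-1-\delta}$ chains.

*The slow space.* Let $\mathsf A'$ have points $v_0=v_m=o$ and $v_1,\dots,v_{m-1}$. Among the latter, give $v_{2j}$ order $2j\sigma$ and $v_{2j+1}$ order $2(h-1-j)\sigma$. Set $d(v_{i-1},v_i)=\alpha$ for odd $i$ and $\beta$ for even $i$. All other positive distances equal $\beta/2$. This is a metric because all positive distances lie in $[\beta/2,\beta]$.

The distances $\alpha$ and $\beta$ have orders $1/h$ and $1/(h-1)$. The distance $\beta/2$, if it occurs, has order at least $2\sigma$. The orders of the points sum to 1, so a chain follows $v_0,\dots,v_m$ with probability $\Theta(\varepsilon)$. Hence $Y'\ge K_m$ with high probability.

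*The fast space.* Let $\mathsf A=A_0\cup A_1$, where each set consists of $\varepsilon^{-(1/h-\delta)}$ pairs of *partners*. Spread mass $1-\varepsilon^\sigma$ uniformly on $A_0$ and mass $\varepsilon^\sigma$ uniformly on $A_1$. The distances are:

- within $A_0$, $\alpha$ between partners and $\alpha/2$ otherwise;
- within $A_1$, $\beta$ between partners and $\beta/2$ otherwise;
- between the two sets, $\beta/2$.

The triangle inequality holds because $\alpha\le\beta$. The distances $\alpha$, $\beta$ and $\beta/2$ have orders $1/h-\delta$, $1/(h-1)-\delta$ and $\sigma$, so Lemma 3 applies.

Call a step *long* if it joins partners. Given the past, a step is long with probability at most $\varepsilon^{1/h-\delta}$. The expected number of chains with more than $h$ long steps is therefore $O(\varepsilon^{1/h-(h+2)\delta})=o(1)$.

The first visit of a chain to $A_1$ is not the end of a long step. So the expected number of chains that visit $A_1$ and have at least $h$ long steps is $O(\varepsilon^{\sigma-(h+1)\delta})=o(1)$.

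With high probability, then, each chain either stays in $A_0$ with at most $h$ long steps or has at most $h-1$ long steps. Its length is at most $h\alpha+(h-1)\alpha/2=1$ in the first case, and at most $(h-1)\beta+h\beta/2=1$ in the second. Thus $E[Y]\le1+o(1)$, which proves sharpness. Optimality of (4.2) follows from (3.2). ∎

The bound $4/3$ also covers chains of unequal lengths and the job clustering of [3], in which each job independently stays on its predecessor's CE with probability $c$. Conditioning on the number of moves in a chain gives $U'\preceq\frac43U$, and (O3) then applies across the chains.

### C. Effect of the infrastructure solution

**Theorem 3.** *For every $k\ge2$, $\kappa_k(\mathcal B)=2$. The predictor $2PT+\frac43M_N$ has worst-case relative error $1/3$, which is optimal among $k$-point predictors for every fixed $k$.*

*Proof.* The upper bounds follow from (3.6). On a fixed network, $E[Y]$ tends to twice the mean eccentricity as $N\to\infty$. This limit is 4 on $H'_L$ and $2+O(1/L)$ on $H_L$. ∎

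We can now measure the closed form of [3] for unclustered job pairs, which in our notation is $2PT+\Phi M_N$.

- For $\Phi=1$ it is exact.
- For $\Phi=2$ its overestimate approaches 100% on $H_L$. The optimal error is $1/3$.
- For $\Phi=3$, take $G_t$ with $k=2$ and $N=t^3$. Then $M_N\to2$, while (4.1) gives $E[Y]\le4+o(1)$, so the limiting overestimate is at least 50%. Theorem 2 reduces the error to the optimal $3/23$.

### D. Effect of the workflow structure

**Theorem 4.** *We have $\kappa_2(\mathcal T)=3$ and $\kappa_2(\mathcal W)=4$. For ungrouped workflows of arbitrary depth, $19/6\le\kappa_2(\mathcal U)\le4$.*

*Proof.* Proposition 2 gives the upper bounds. Each lower bound is an application of Lemma 3.

*Two stages.* Let $\mathsf A'$ consist of the points $x=-1$, $o=0$ and $y=2$ on a line, with $x$ and $y$ of orders 3 and 11. Its distances $1,2,3$ have orders $3,11,14$.

Let $\mathsf A$ consist of $o$ and points $\bar o,p,\bar p,z$ of orders $1,5,5,13$. Set $d(p,\bar p)=2$, put $z$ at distance 3 from every other point, and let the remaining positive distances be 1. Here the distances $1,2,3$ have orders $1,10,13$.

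Join each of $\varepsilon^{-4}$ first-stage jobs to each of $\varepsilon^{-12}$ second-stage jobs. With high probability, in $\mathsf A'$ the first stage meets $x$ and the second meets $y$, so $Y'=3$. With high probability, in $\mathsf A$ the first stage lies in $\{o,\bar o\}$ and the second avoids $z$, so $Y\le1$.

*Grouped workflows.* Fix $r\ge2$. Let $\mathsf A'$ consist of $o$ and $r$ points of order 3, at distance 2 from $o$ and 4 from one another. Its distances 2 and 4 have orders 3 and 6.

Let $\mathsf A$ consist of a point $z$ of order 5 and two points sharing the remaining mass equally. The two heavy points are at distance 2 from each other and 4 from $z$. Here the distances 2 and 4 have orders 0 and 5.

Take $\varepsilon^{-4}$ CEs. For each set of $r$ CEs, create a chain of jobs following an Euler tour of the complete directed graph on that set. In $\mathsf A'$ all $r$ light points are occupied with high probability, so $Y'=4r(r-1)$. In $\mathsf A$ the point $z$ is unoccupied with high probability. A set with $j$ CEs on one heavy point and $r-j$ on the other gives a chain of length $4j(r-j)\le r^2$. The limiting ratio is thus at least $4(r-1)/r$, and $r$ is arbitrary.

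*Three ungrouped stages.* Let $\mathsf A'$ consist of $o$ and points $x,\bar x,y$ of orders $3,11,27$. Set
$$d(o,x)=3,\qquad d(o,\bar x)=d(x,\bar x)=4,\qquad d(y,u)=6+d(o,u)\quad(u\ne y).$$
Its distances $3,4,6,9,10$ have orders $3,11,27,30,38$.

Build $\mathsf A$ from $o$ by adding the following points in turn. Each addition preserves the triangle inequality.

| New points | Order of each | Mutual distance | Distance to all earlier points |
|---|---|---|---|
| $\bar o$ | 1 | — | 3 |
| $p,\bar p$ | 5 | 4 | 2 |
| $q,\bar q$ | 13 | 6 | 3 |
| $z$ | 29 | — | 9 |
| $\bar z$ | 29 | — | 10 |

Here the distances $3,4,6,9,10$ have orders $1,10,26,29,29$.

Use three stages of sizes $\varepsilon^{-4}$, $\varepsilon^{-28}$ and $\varepsilon^{-12}$, with all arcs between consecutive stages. With high probability, $\mathsf A'$ realises the path $x,y,\bar x$, of length 19.

With high probability, in $\mathsf A$ the first stage lies in $\{o,\bar o\}$, the third lies in $\{o,\bar o,p,\bar p\}$, and the second avoids $z$ and $\bar z$. A path whose middle job lies in $\{o,\bar o\}$, $\{p,\bar p\}$ or $\{q,\bar q\}$ then has length at most $3+3$, $2+4$ or $3+3$, respectively. Hence $Y\le6$. ∎

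## V. Conclusion and final remarks

For the latency model with independent uniform placement, the findings are as follows.

1. The distance distribution determines the expected makespan of parallel chains within the sharp factor $4/3$. Formula (4.2) extends the closed forms of [3] to every chain length with the least possible worst-case error.
2. The same statistic determines the expected makespan of every workflow within a factor 4, regardless of its size. This is sharp when jobs may be grouped. For two stages the sharp factor is 3.
3. For even $k$, probing $k$ routers at a time reduces the long-chain constant to exactly $2k/(2k-1)$. For a single broker, no fixed probe size improves on the factor 2.

Two gaps remain. For ungrouped workflows of arbitrary depth we have located the constant only in $[19/6,4]$. For $k\ge3$ we have determined the chain constant only for even $k$ and in the long-chain limit.

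The upper bounds hold on every network. The lower bounds use synthetic networks and many jobs, so that rare placements decide the makespan, and predictions on a particular real network may be much more accurate. Queueing, congestion and placement strategies that use the topology lie outside the model.

## Appendix A: Derivation of the long-chain limit

We prove Proposition 3. Since both makespans contain the same term $(m+1)PT$, it suffices to take $PT=0$. Let
$$Z=d(X_1,X_2)+\dots+d(X_{k-1},X_k)+d(X_k,X_1).$$
Its law is the same in both networks. Define
$$\Lambda(\theta)=\log E[e^{\theta Z}],\qquad g(a)=\inf_{\theta>0}\frac{a+\Lambda(\theta)}\theta,\qquad g(\infty)=\max Z.$$
Then $0<E[Z]=g(0)\le g(a)\le\max Z$. Being an infimum of affine functions on $[0,\infty)$ and largest at $\infty$, the function $g$ is upper semicontinuous on $[0,\infty]$.

Take any sequence of pairs $(m,N)$ with $m\to\infty$. Passing to a subsequence, assume that $a_m=(k/m)\log N$ tends to some $a\in[0,\infty]$.

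*Upper bound in $G'$.* Consider the symmetric matrix $T_{xy}=e^{\theta d(x,y)}/n$. Since $k$ is even,
$$E[e^{\theta U'_m}]=\tfrac1n\mathbf 1^{\mathsf T}T^m\mathbf 1\le\|T\|^m\le(\operatorname{tr}T^k)^{m/k}=e^{m\Lambda(\theta)/k}.$$
Also $e^{\theta E[Y']}\le N\,E[e^{\theta U'_m}]$. Optimising over $\theta$ gives
$$E[Y']\le\frac mk\,g(a_m)\le\frac mk\,(g(a)+o(1)).\tag{A1}$$

*Lower bound in $G$.* Split the first $hk$ jobs of a chain into $h=\lfloor m/k\rfloor$ consecutive blocks of $k$ jobs. Let $S$ be the total length of the closed tours of these blocks. It is a sum of $h$ independent copies of $Z$.

Permuting blocks or rotating a block preserves $S$. Each tour edge therefore has conditional mean $S/(hk)$ given $S$. The chain contains $k-1$ tour edges from each block, together with the arc leaving that block. A rotation sends the block's last job to its first and fixes all jobs outside it. By Lemma 2, the leaving arc has conditional mean at least $S/(2hk)$. Thus $E[U_m\mid S]\ge\frac{2k-1}{2k}S$. For independent copies $S^{(i)}$, (O1) and (O3) give
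$$E[Y]\ge\frac{2k-1}{2k}\,E\Big[\max_{i\le N}S^{(i)}\Big].\tag{A2}$$

It remains to show that the last expectation is at least $h(g(a)-o(1))$. This is immediate if $g(a)=E[Z]$. Otherwise $a>0$, and we fix $z$ with $E[Z]<z<g(a)$. Put $I(z)=\sup_{\theta\ge0}[\theta z-\Lambda(\theta)]$.

If $a$ is finite, the definition of $g$ gives $I(g(a))\le a$. Convexity and $I(E[Z])=0$ then give $I(z)<a$. If $a=\infty$, the same inequality holds because $I(z)$ is finite.

Cramér's theorem [14] states that $P[S\ge hz]=e^{-h(I(z)+o(1))}$ for $E[Z]<z<\max Z$. Since $(\log N)/h\to a$, we obtain $N\,P[S\ge hz]\to\infty$. The maximum in (A2) is therefore at least $hz$ with high probability. Letting $z$ increase to $g(a)$ and comparing (A1) with (A2) proves the proposition. ∎

## Appendix B: From weighted spaces to networks

We prove Lemma 3. Rescale both spaces by a common factor so that all distances are integers.

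*1. Equalising the distance laws.* This step adapts the hierarchical construction of [8]. Let $f$ and $f'$ be the two distribution functions, and let $\Delta$ be the diameter of $\mathsf A$. By hypothesis, $\mathsf A'$ has diameter at most $\Delta$. For $1\le s\le\Delta$,
$$\frac{f'(s-1)}{f'(s)}\ge1-2P[D'=s]\ge1-P[D=s]\ge\frac{f(s-1)}{f(s)}>0.$$
Hence
$$\theta_s=\frac{f(s-1)\,f'(s)}{f(s)\,f'(s-1)}$$
is a rational number in $(0,1]$.

Every rational $\theta\in(0,1]$ is the sum of squares of a rational probability vector. This is clear for $\theta=1$. For $\theta<1$, take a large $q$ for which $\theta q^2-q$ is a positive even integer. Write this integer as $\sum b_i(b_i-1)$ by choosing $b_1$ and then $b_2$ as large as possible, and filling the remainder with terms $b_i=2$. The remainders after the first two choices are $O(q)$ and $O(\sqrt q)$, so $\sum b_i=\sqrt\theta\,q+O(\sqrt q)\le q$. Append ones until $\sum b_i=q$. Then $\sum(b_i/q)^2=\theta$.

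For each $s$, use such a vector for $\theta_s$ as the masses of a space in which all positive distances equal $s$. Let $\mathsf A''$ be the product of $\mathsf A'$ with all these spaces, under the maximum metric and the product measure. At an integer $x$ with $0\le x\le\Delta$, its distance distribution function is
$$f'(x)\prod_{s>x}\theta_s=f(x).$$
Projection onto $\mathsf A'$ preserves the measure and does not increase distances. So $E[Y]$ in $\mathsf A''$ is at least its value in $\mathsf A'$.

*2. Building the graphs.* Multiply all distances by a positive integer $L$. The Fréchet map $x\mapsto(Ld(x,y))_y$, padded with zeros, embeds each of $\mathsf A$ and $\mathsf A''$ isometrically in $\{0,\dots,L\Delta\}^r$ with the maximum norm, for a common $r$.

Take as *backbone* the graph on $\mathbb Z_{2L\Delta+1}^r$ in which distinct vertices are adjacent when each coordinate differs by $0$ or $\pm1$. It is vertex-transitive and contains that cube isometrically.

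Let $Q$ be a common denominator of all the masses. For each of the two spaces, form a network by attaching $Q\mu(x)$ leaves to the image of each point $x$, where $\mu(x)$ is its mass. The two networks have the same number of pairs at every distance, for the following reasons.

- Pairs of backbone vertices are the same in both.
- Both have $Q$ leaves, and by transitivity every leaf has the same multiset of distances to the backbone.
- The number of ordered pairs of distinct leaves at distance $Ls+2$ is $Q^2P[D=s]-Q\,\mathbf 1_{s=0}$ in both.

They are therefore 2-equivalent.

Fix the workflow and let $Q\to\infty$. With high probability its CEs occupy distinct leaves, and leaves attached to $x$ and $y$ are at distance $Ld(x,y)+2$. Now let $L\to\infty$. In each network, $E[Y]/L$ converges to the value of $E[Y]$ in the corresponding weighted space. This proves the lemma. ∎
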